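\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OTep}{\operatorname{OT}_{\ep}}
\newcommand{\Dep}{D_{\ep}}
\newcommand{\Breg}{\mathcal{B}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{The sharp convergence rate of the Sinkhorn algorithm\\ with general convex regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Di Marino and Gerolin extended the Sinkhorn algorithm to Optimal Transport regularized by a convex entropy $\ep\Phi$, and obtained its convergence by compactness. We determine its speed for a class of entropies that includes the Shannon, quadratic and Tsallis ones. Let $\tau$ solve $\tau=\ep z\Phi''(z)$ with $z=\tau^{-d/2}$. Consider a smooth, twisted, non-degenerate cost and two compactly supported bounded densities on $\R^d$, one of them bounded below on a convex support. We prove that every iteration, from any initialization, multiplies the dual gap by at most $1-\tau/C$. Conversely, on each such problem the worst-case factor over $n$ iterations is at least $e^{-C\tau n}$. The number of iterations per digit is therefore of exact order $\ep^{-2/(d+2)}$ for quadratic regularization, and $\ep^{-2/(2+d(p-1))}$ for the Tsallis entropy of index $p$ (with $p<3$ if $d=1$). No regularity of the densities or of the optimal map is assumed. The main tool is a Fourier-analytic bound on the mixed second derivative of the dual functional, valid at arbitrary potentials.
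\end{abstract}

\section{Introduction}

When Optimal Transport (OT) is used to compare distributions in machine learning, it is usually regularized first. The standard penalty is the Shannon entropy \cite{Cut}. Quadratic and Tsallis penalties are common alternatives, because they can produce sparse plans \cite{BSR,LMM,MNPN}. Di Marino and Gerolin \cite{DMG} treated these choices together through the loss
\begin{equation}\label{eq:primal}
\OTep(\rho_1,\rho_2)=\min_{\pi\in\Pi(\rho_1,\rho_2)}\int c\,d\pi+\ep\int\Phi\Big(\frac{d\pi}{d(\rho_1\otimes\rho_2)}\Big)\,d(\rho_1\otimes\rho_2).
\end{equation}
They compute it with a generalized Sinkhorn algorithm, which maximizes the dual functional in one potential at a time. As they explain, the Hilbert metric argument relies on the multiplicative structure of the Shannon case. Their convergence proof uses compactness instead and gives no rate.

This leaves open how the choice of $\Phi$ affects the number of iterations when $\ep$ is small. We show that the answer is given by a single number, the solution $\tau$ of
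\begin{equation}\label{eq:tauintro}
\tau=\ep\,z\,\Phi''(z),\qquad z=\tau^{-d/2}.
\end{equation}
Under the assumptions in the abstract, reducing the dual gap by a factor $\eta\le1/2$ takes $\Theta(\tau^{-1}\log(1/\eta))$ iterations from the worst initialization. For the Shannon entropy $\tau=\ep$, but for the sparse penalties $\tau$ is far larger than $\ep$.

The difficulty is already visible for the quadratic penalty. The dual integrand has second derivative $1/\ep$ on the support of the current plan, so the usual analysis of alternating maximization allows only steps of size $\ep$. To do better one must use the thinness of this support at every iteration, although the iterates may be far from optimal and have no known uniform strict convexity.

We get around this by observing that, in the kernel $e^{i\xi(u(x)+v(y)-c(x,y))}$, the potentials $u,v$ are only unimodular factors. The $L^2$ operator norm of this kernel therefore does not depend on them. Its decay in $\xi$ controls the distribution of the values of $u+v-c$ for all potentials at once.

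\subsection{Main contributions}

\begin{itemize}
\item We bound the mixed second derivative of the dual functional at the scale $1/\tau$, at arbitrary bounded measurable potentials (Proposition \ref{prop:mixed}). For power entropies the same estimate shows that every Sinkhorn iterate is sparse (Corollary \ref{cor:sparse}).
\item We prove that the dual gap contracts by $1-\tau/C$ at every iteration, and that potentials and plans converge at a rate of the same order. Without convexity or lower bounds on the densities, the gap is still at most $C/(\tau n)$ (Theorem \ref{thm:upper}).
\item We prove a matching lower bound for every problem in the class and every number of iterations (Theorem \ref{thm:sharp}).
\item For entropies of order at most two, we show that the rate is mesh-independent on fine meshes, down to the discretization error (Proposition \ref{prop:mesh}).
\end{itemize}
We do not treat the multi-marginal problem, nor Tsallis indices $p\ge3$ in dimension one.

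\subsection{Related work}

For the Shannon entropy, the Hilbert metric gives the factor $1-e^{-C/\ep}$ \cite{FL}. Berman \cite{Ber} identified $1/\ep$ as the natural number of iterations for smooth data. Chizat, Delalande and Va\v{s}kevi\v{c}ius \cite{CDV} obtained $1-\ep^2/C$ for semiconcave costs, and $1-\ep/C$ under further hypotheses such as log-concavity; see also \cite{CCGT}. Our concern is with the other entropies.

For general $\Phi$, convergence is studied in \cite{DMG,TG}. For the quadratic penalty, Gonz\'alez-Sanz, Nutz and Riveros Valdevenito proved linear convergence of gradient ascent \cite{GNR1} and then a Polyak--\L ojasiewicz inequality \cite{GNR2}, which is the closest result to ours. It covers Lipschitz costs and an arbitrary compactly supported second marginal. For two densities bounded above and below on convex sets, \cite[Corollary 2.7]{GNR2} gives the Sinkhorn algorithm the factor $1-\ep^{3d+3}/C$. For the costs considered here we obtain $1-\ep^{2/(d+2)}/C$, and this order cannot be improved.

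For power entropies, the scale $\tau$ is known from static questions. It is the order of the regularization bias \cite{EN,CGN}, and $\sqrt\tau$ is the width of the support for smooth data \cite{GGK,GN}. Volume estimates for the support with quadratic cost appear in \cite{Micro}. Combined with the results on the bias, our theorem says that at equal bias all these entropies need the same order of iterations.

Several ingredients have precedents. The use of Brascamp--Lieb and Pr\'ekopa--Leindler inequalities to obtain growth of the dual functional is due to Delalande and M\'erigot \cite{DM} and Delalande \cite{Del}, and was applied to Sinkhorn's algorithm in \cite{CDV}. Proposition \ref{prop:growth} adapts that idea. Estimating the interaction between blocks is standard for subspace correction methods \cite{TX}. Studying the values of a two-point function through a Fourier transform is familiar from distance set problems \cite{Mat}. The linearization behind our lower bound is classical in matrix scaling \cite{Kni}.

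\section{Convex-regularized OT and its time scale}

Let $X,Y\subset\R^d$ be compact, $\rho_1\in\mathcal P(X)$, $\rho_2\in\mathcal P(Y)$ and $\rho=\rho_1\otimes\rho_2$. Let $c$ be a bounded Borel cost and $0<\ep\le1$. A \emph{potential} is a bounded Borel function on $X$ or on $Y$. We write $(u\oplus v)(x,y)=u(x)+v(y)$, and $\|\cdot\|$ for the norm of $L^2(\rho_1)$ or $L^2(\rho_2)$.

\begin{definition}[Entropy of order $p$]
Let $p\ge1$. A function $\Phi\in C([0,\infty))\cap C^2((0,\infty))$ with $\Phi(1)=\Phi'(1)=0$ and $\Phi''(1)=1$ is an \emph{entropy of order $p$} if $m(z):=z\Phi''(z)$ satisfies
\begin{equation}\label{eq:m}
m(z)\le m(\lambda z)\le\lambda^{p-1}m(z)\qquad\text{for all }z>0,\ \lambda\ge1.
\end{equation}
\end{definition}

Such a function is strictly convex and superlinear, and the class is stable under convex combinations. The Shannon entropy has $m=1$. The Tsallis entropy $(z^p-1-p(z-1))/(p(p-1))$, $p>1$, has $m(z)=z^{p-1}$, and $p=2$ is the quadratic penalty. From now on $\Phi$ is an entropy of order $p$.

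\paragraph{Dual functional:} Let $\Psi(t)=\sup_{z\ge0}\{tz-\Phi(z)\}$, $\psi(t)=\ep\Psi(t/\ep)$ and $g=\psi'$. The dual functional is
\[
\Dep(u,v)=\int u\,d\rho_1+\int v\,d\rho_2-\int\psi(u\oplus v-c)\,d\rho .
\]
The function $g$ vanishes on the possibly empty half-line $(-\infty,\ep\Phi'(0^+)]$, and it is the inverse of $\ep\Phi'$ on the complement. Hence $g$ is nondecreasing and locally absolutely continuous, $g(0)=1$, and
\begin{equation}\label{eq:gprime}
g'=\frac{g}{\ep\,m(g)}\quad\text{on }\{g>0\}.
\end{equation}
We set $g'=0$ on $\{g=0\}$.

\paragraph{Transforms:} The $(c,\ep,\Phi)$-transform of \cite{DMG}, abbreviated here to $u^\Phi$, is the unique solution of
\[
\int_X g\big(u(x)+u^\Phi(y)-c(x,y)\big)\,d\rho_1(x)=1\qquad\text{for all }y\in Y.
\]
It maximizes $\Dep(u,\cdot)$, and $v^\Phi$ is defined symmetrically. The transform reverses order and satisfies $(u+r)^\Phi=u^\Phi-r$ for constants $r$, so it is $1$-Lipschitz for the supremum norm. By the same monotonicity,
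\[
|u^\Phi(y)-u^\Phi(y')|\le\sup_x|c(x,y)-c(x,y')|\le2\|c\|_\infty .
\]

We use the following result \cite[Theorems 3.4 and 3.6]{DMG}; see also \cite[Proposition 2.3]{GNS}. There are potentials $u^*,v^*$, each the transform of the other, such that $\Dep(u^*,v^*)=\max\Dep=\OTep(\rho_1,\rho_2)$. The minimizer of \eqref{eq:primal} is $\gamma^*\rho$, where $\gamma^*=g(s^*)$ and $s^*=u^*\oplus v^*-c$.

\paragraph{Hypotheses:} We consider two conditions on the data, with constants $\sigma>0$ and $\kappa\ge1$.
\begin{itemize}
\item[(H1)] \emph{Oscillation.} We have $(p-1)(1-\sigma)<1$, and for all real $\xi\ne0$ and all complex-valued $f_i\in L^2(\rho_i)$,
\[
\Big|\int e^{i\xi c(x,y)}f_1(x)f_2(y)\,d\rho\Big|\le\kappa|\xi|^{-\sigma}\|f_1\|\,\|f_2\|.
\]
\item[(H2)] \emph{Convexity.} The set $Y$ is convex with nonempty interior, $\kappa^{-1}\le d\rho_2/dy\le\kappa$ on $Y$, and $y\mapsto c(x,y)-\kappa|y|^2$ is concave for each $x$.
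\end{itemize}
The letter $C$ denotes positive constants depending only on $p,\sigma,\kappa$ and $(X,Y,\rho_1,\rho_2,c)$. They do not depend on $\ep$, on the potentials, or on the particular entropy of order $p$.

\begin{definition}[Time scale]
The \emph{time scale} is the unique $\tau\in[\ep,1]$ with $\tau=\ep\,m(\tau^{-\sigma})$. We put $\bar z=\tau^{-\sigma}$ and $\bar t=\ep\Phi'(\bar z)$, so that $g(\bar t)=\bar z$.
\end{definition}

Existence and uniqueness follow from the continuity and monotonicity of $m$. By \eqref{eq:m} we have $\tau\le\ep^{1/(1+\sigma(p-1))}$, with equality for the Tsallis entropy.

\begin{definition}[Non-degenerate problem]
The problem is \emph{non-degenerate} if the following hold.
\begin{enumerate}
\item $\rho_1$ has a bounded density, and $Y,\rho_2$ are as in (H2).
\item $c$ is $C^\infty$ near $X\times Y$, $\det\nabla^2_{xy}c\neq0$ on $X\times Y$, and $x\mapsto\nabla_yc(x,y)$ is injective on $X$ for each $y\in Y$.
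\item $d\ge2$ or $p<3$.
\end{enumerate}
\end{definition}

The main example is $c=|x-y|^2$. A non-degenerate problem clearly satisfies (H2). It also satisfies (H1) with $\sigma=d/2$, by H\"ormander's theorem \cite{Hor}: if $\chi\in C_c^\infty(\R^{2d})$, and $c$ is smooth with $\det\nabla_{xy}^2c\neq0$ on the support of $\chi$, then the operator with kernel $\chi e^{i\xi c}$ has norm $O(|\xi|^{-d/2})$ on $L^2(\R^d)$. For the quadratic cost, Plancherel's identity suffices. For non-degenerate problems we always take $\sigma=d/2$, so that $\tau$ is given by \eqref{eq:tauintro}.

\subsection{The time scale in the translation-invariant case}

The following heuristic is not used in the proofs. Take uniform marginals on the flat torus and the squared distance as cost, so that $\gamma^*=g(t-|x-y|^2)$ for a constant $t$. If $\gamma^*$ has height $z$, then by \eqref{eq:gprime} it drops by a fixed factor when $|x-y|^2$ reaches $\tau:=\ep m(z)$. Since it has unit mass, $z\tau^{d/2}\approx1$, which is \eqref{eq:tauintro}. A linearized iteration averages over distances $\sqrt\tau$, and so acts like the heat flow for a time $\tau$.

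\section{Curvature of the dual functional}\label{sec:curv}

\subsection{A priori estimates via oscillatory integrals}\label{sec:apriori}

We begin with two lemmas on the real line, proved in Appendix \ref{app:apriori}. Put $M=16\|c\|_\infty+1$ and $\Breg(t',t)=\psi(t')-\psi(t)-g(t)(t'-t)\ge0$.

\begin{lemma}\label{lem:g}
The following hold.
\begin{itemize}
\item[(i)] $g(t)\le\bar z\,e^{(t-\bar t)/\tau}$ for all $t$. If $t\ge\bar t$ and $r\ge0$, then $g'(t+r)\le e^{r/\tau}g(t)/\tau$.
\item[(ii)] For $t,t'\in[-M,M]$ we have $g'(t)\ge g(t)/C$ and $\Breg(t',t)\ge g(t)(t'-t)^2/C$.
\item[(iii)] $g^k$ is convex for $k=\max\{1,p-1\}$.
\end{itemize}
\end{lemma}

The second lemma says that, for a measure with decaying Fourier transform, the mass of one interval controls the mass of the others. The total mass does not enter the bound, which is essential below.

\begin{lemma}\label{lem:fourier}
Let $0<\omega<\min\{\sigma,1\}$ and $N=\lceil\sigma\rceil$. Let $\mu$ be a finite positive measure on $\R$ with $|\hat\mu(\xi)|\le E|\xi|^{-\sigma}$ for $\xi\neq0$. Then, for $L\ge1$ and every interval $I\subset[-L,L]$ with $0<|I|\le1$,
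\[
\mu(I)\le C_{\sigma,\omega}\,L^N|I|^\omega\big(E+\mu([0,1])\big).
\]
\end{lemma}

The mixed second derivative of $\Dep$ at $(u,v)$ has kernel $-g'(u\oplus v-c)$. The next proposition, which bounds it, is the central estimate of the paper.

\begin{proposition}\label{prop:mixed}
Assume (H1). Let $u,v$ be arbitrary potentials and $s=u\oplus v-c$. Let $f(x,y)=f_1(x)f_2(y)$ with $0\le f_i\in L^2(\rho_i)$. Then
\begin{equation}\label{eq:mixed}
\int f\,g'(s)\,d\rho\le\frac C\tau\Big(\|f_1\|\,\|f_2\|+\int f\,g(s-4\tau)\,d\rho\Big),
\end{equation}
where $C$ depends only on $p,\sigma,\kappa$.
\end{proposition}

\begin{proof}
Call $S$ the quantity in parentheses. By (H1) we can fix $0<\omega<\min\{\sigma,1\}$ with $\vartheta:=1-(p-1)(1-\omega)>0$. Let $\mu$ be the image of $f\rho$ under $(s-4\tau-\bar t)/\tau$. Apply (H1) at frequency $\xi/\tau$ to $f_1e^{-i\xi u/\tau}$ and $f_2e^{-i\xi v/\tau}$. This gives
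\[
|\hat\mu(\xi)|\le\kappa\,\tau^\sigma|\xi|^{-\sigma}\|f_1\|\,\|f_2\|\le\kappa\,(S/\bar z)\,|\xi|^{-\sigma}.
\]
Moreover $\mu([0,1])\le S/\bar z$, because $g(s-4\tau)\ge\bar z$ wherever $s-4\tau\ge\bar t$. By Lemma \ref{lem:fourier}, for $L\ge1$ and every interval $J\subset[\bar t-L\tau,\bar t+L\tau]$ with $0<|J|\le\tau$,
\begin{equation}\label{eq:layer}
\int_{\{s\in J\}}f\,d\rho\le CL^N\Big(\frac{|J|}\tau\Big)^\omega\frac S{\bar z}.
\end{equation}

We split the integral in \eqref{eq:mixed} into three parts. Where $s\ge\bar t+4\tau$, Lemma \ref{lem:g}(i) gives $g'(s)\le e^4g(s-4\tau)/\tau$. Where $\bar t\le s\le\bar t+4\tau$, it gives $g'(s)\le e^4\bar z/\tau$, and we apply \eqref{eq:layer} to four intervals. Each of these two parts is at most $CS/\tau$.

The remaining values of $s$ with $g'(s)\ne0$ lie in the intervals $J_j=\{2^{-j-1}\bar z\le g\le2^{-j}\bar z\}$, $j\ge0$. Set $\tau_j=\ep m(2^{-j}\bar z)$. By \eqref{eq:m} and \eqref{eq:gprime},
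\[
2^{-j(p-1)}\tau\le\tau_j\le\tau,\qquad |J_j|=\ep\int_{2^{-j-1}\bar z}^{2^{-j}\bar z}m(z)\frac{dz}z\le\tau_j,\qquad g'\le2^{p-1}\,\frac{2^{-j}\bar z}{\tau_j}\ \text{ on }J_j.
\]
In particular $J_j\subset[\bar t-(j+1)\tau,\bar t]$. Now \eqref{eq:layer} yields
\begin{equation}\label{eq:dyadic}
\int_{\{s\in J_j\}}f\,g'(s)\,d\rho\le C(j+1)^N2^{-j}\Big(\frac\tau{\tau_j}\Big)^{1-\omega}\frac S\tau\le C(j+1)^N2^{-\vartheta j}\,\frac S\tau,
\end{equation}
and we conclude by summing over $j$.
\end{proof}

\begin{corollary}\label{cor:sparse}
Assume (H1) and let $s=u\oplus v-c$.
\begin{itemize}
\item[(i)] If $s_l=u_l\oplus v_l-c$ converges uniformly to $s$, then $g'(s_l)\to g'(s)$ in $L^1(\rho)$.
\item[(ii)] If $\Phi$ is the Tsallis entropy and $\int g(s)\,d\rho=1$, then $\rho(\{g(s)>0\})\le C\tau^\sigma$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) By \eqref{eq:dyadic} with $f=1$, the integral of $g'(s_l)$ over $\{g(s_l)\le2^{-j}\bar z\}$ tends to $0$ as $j\to\infty$, uniformly in $l$. The same holds for $s$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, zero near $0$, and equal to $1$ on $[2^{-j}\bar z,\infty)$. Then $\chi(g)g'$ is continuous on $\R$, so its compositions with $s_l$ converge uniformly. These two facts give (i).

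(ii) The interval $\{0<g\le\bar z\}$ has right endpoint $\bar t$ and length $\tau/(p-1)$. Cover it by intervals of length $\tau$ and use \eqref{eq:layer} with $f=1$, so that $S\le2$. Finally, $\rho(\{g(s)>\bar z\})\le1/\bar z$.
\end{proof}

\subsection{Quadratic growth, uniformly in the regularization}\label{sec:growth}

Call $(u,v)$ a \emph{Sinkhorn pair} if $\osc u\le2\|c\|_\infty$ and $v=u^\Phi$. For such a pair we write
\[
s=u\oplus v-c,\quad a=u-u^*,\quad b=v-v^*,\quad \Delta=a\oplus b=s-s^*,\quad \delta=\Dep(u^*,v^*)-\Dep(u,v).
\]
Here $(u^*,v^*)$ is replaced by $(u^*+r,v^*-r)$, with the constant $r$ chosen so that $\int b\,d\rho_2=0$.

For each $y$ we have $\int g(s)\,d\rho_1=g(0)$, so $\inf_xs\le0\le\sup_xs$. Thus $|s|\le4\|c\|_\infty$, and likewise $|s^*|\le4\|c\|_\infty$. Since also $|b|\le4\|c\|_\infty$, we get $|a|+|b|\le M$. Because $\gamma^*\rho$ is a coupling, $\int\Delta\,d\rho=\int\Delta\gamma^*d\rho$, and therefore
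\begin{equation}\label{eq:gap}
\delta=\int\Breg(s,s^*)\,d\rho=\int_0^1(1-t)\int\Delta^2g'(s^*+t\Delta)\,d\rho\,dt.
\end{equation}
In particular $\delta\le\int\Delta\,(g(s)-\gamma^*)\,d\rho\le M$.

The gap controls both the potentials and the plan. The proof is in Appendix \ref{app:growth}.

\begin{proposition}\label{prop:growth}
Let $(u,v)$ be a Sinkhorn pair.
\begin{itemize}
\item[(i)] Under (H2), $\|a\|^2+\|b\|^2\le C\delta$.
\item[(ii)] Under (H1), $\|g(s)-\gamma^*\|_{L^1(\rho)}^2\le C\delta/\tau$.
\end{itemize}
\end{proposition}

\section{Computational Scheme: speed of the generalized Sinkhorn algorithm}\label{sec:sinkhorn}

Given any potential $v^0$, the algorithm of \cite{DMG} is
\[
u^n=(v^{n-1})^\Phi,\qquad v^n=(u^n)^\Phi,\qquad n\ge1.
\]
Each $(u^n,v^n)$ is a Sinkhorn pair. We denote its gap by $\delta_n$ and the density of its plan by $\gamma^n=g(u^n\oplus v^n-c)$.

Moving both potentials a fraction $\theta$ of the way to the optimum gains at least $\theta\delta_n$, by concavity. The next lemma shows that moving only one of them gains almost as much. The loss is a mixed second difference, so the diagonal blocks of the Hessian never have to be estimated.

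\begin{lemma}\label{lem:step}
Assume (H1), and let $a,b$ be associated with $(u^n,v^n)$. For $0<\theta\le\tau/C$,
\[
\delta_n-\delta_{n+1}\ge\theta\delta_n-\frac{C\theta^2}\tau\big(\|a\|^2+\|b\|^2\big).
\]
\end{lemma}

\begin{proof}
We may assume $\theta\le\tau/(2M)$. Let $F(\alpha,\beta)=\Dep(u^n-\alpha a,v^n-\beta b)$, so that $F(1,1)-F(0,0)=\delta_n$. Put
\[
H:=F(\theta,0)+F(0,\theta)-F(0,0)-F(\theta,\theta)=\int_0^\theta\!\!\int_0^\theta\!\!\int ab\,g'(s-\alpha a-\beta b)\,d\rho\,d\alpha\,d\beta .
\]
Since $u^{n+1}$ maximizes $\Dep(\cdot,v^n)$ and $v^{n+1}$ maximizes $\Dep(u^{n+1},\cdot)$, we have $\delta_n-\delta_{n+1}\ge F(\theta,0)-F(0,0)$. Since $v^n$ maximizes $\Dep(u^n,\cdot)$, we have $F(0,\theta)\le F(0,0)$. Hence
\begin{equation}\label{eq:step}
\delta_n-\delta_{n+1}\ge F(\theta,\theta)-F(0,0)+H=\theta\delta_n+\int G\,d\rho+H,
\end{equation}
where, with $\tilde s=s-\theta\Delta$,
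\[
G=(1-\theta)\psi(s)+\theta\psi(s^*)-\psi(\tilde s)=(1-\theta)\Breg(s,\tilde s)+\theta\Breg(s^*,\tilde s).
\]
We have $\tilde s\ge s-\tau$ and $|s^*-\tilde s|\ge|\Delta|/2$, so Lemma \ref{lem:g}(ii) gives $G\ge\theta\Delta^2g(s-\tau)/C$.

To bound $H$, apply Proposition \ref{prop:mixed} to the potentials $u^n-\alpha a$ and $v^n-\beta b$, with $f=|ab|$. We need only its weaker form with $2\tau$ in place of $4\tau$. Since $|\alpha a+\beta b|\le\tau$,
\[
|H|\le\frac{C\theta^2}\tau\Big(\|a\|\,\|b\|+\int|ab|\,g(s-\tau)\,d\rho\Big).
\]
Now $|ab|\le2b^2+\Delta^2$ and $\int b^2g(s)\,d\rho=\|b\|^2$. Therefore
\[
|H|\le\frac{C\theta^2}\tau\Big(\|a\|^2+\|b\|^2+\int\Delta^2g(s-\tau)\,d\rho\Big).
\]
When $\theta\le\tau/C$, the last term is absorbed by $\int G\,d\rho$ in \eqref{eq:step}.
\end{proof}

\paragraph{Rates of convergence:} The remaining statements are proved in Appendices \ref{app:upper} and \ref{app:lower}.

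\begin{theorem}[Global rate]\label{thm:upper}
Let $0<\ep\le1$, let $v^0$ be any potential, and let $n\ge1$.
\begin{itemize}
\item[(i)] Under (H1), $\delta_n\le C/(\tau n)$.
\item[(ii)] Under (H1) and (H2), $\delta_{n+1}\le(1-\tau/C)\,\delta_n$. Consequently,
\[
\delta_n+\|u^n\oplus v^n-u^*\oplus v^*\|^2_{L^2(\rho)}+\tau\|\gamma^n-\gamma^*\|^2_{L^1(\rho)}\le Ce^{-\tau n/C}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Sharp rate]\label{thm:sharp}
For every non-degenerate problem there is a constant $C$ such that, for all $\ep\le1/C$ and all $n\ge1$,
\[
e^{-C\tau n}\le\sup_{v^0:\ \delta_1>0}\ \frac{\delta_{n+1}}{\delta_1}\le e^{-\tau n/C},
\]
where $\tau$ solves \eqref{eq:tauintro}.
\end{theorem}

\paragraph{Examples:} The number of iterations per digit, $1/\tau$, has the following order as $\ep\to0$.
\begin{center}
\begin{tabular}{lll}
\hline
Entropy & $m(z)$ & $1/\tau$\\
\hline
Shannon & $1$ & $\ep^{-1}$\\
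Growth $z\log^{k+1}z$ & $(1+\log_+z)^k$ & $\ep^{-1}\log^{-k}(1/\ep)$\\
Quadratic & $z$ & $\ep^{-2/(d+2)}$\\
Tsallis & $z^{p-1}$ & $\ep^{-2/(2+d(p-1))}$\\
\hline
\end{tabular}
\end{center}

The lower bound in Theorem \ref{thm:sharp} comes from initializations near the optimum. The next result shows that the usual constant initialization also needs order $1/\tau$ iterations.

\begin{proposition}\label{prop:cold}
Let $X=Y$ be convex with nonempty interior, and let both densities be bounded above and below on it. Take $c=|x-y|^2$, $\sigma=d/2$ and $v^0=0$. Then
\[
\delta_n\ge W_2^2(\rho_1,\rho_2)-C\tau\big(n+\log(1/\tau)\big).
\]
\end{proposition}

\paragraph{Discrete marginals:} Let $Q_1:X\to X$ and $Q_2:Y\to Y$ be Borel maps with finite range that move points by at most $h$. The algorithm for the discrete marginals $(Q_i)_\sharp\rho_i$ is the algorithm for $\rho_1,\rho_2$ with the cost $\tilde c(x,y)=c(Q_1x,Q_2y)$. If $c$ is Lipschitz, then $\|\tilde c-c\|_\infty\le Ch$. The next statement therefore applies to all meshes with $h\le\tau/C$.

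\begin{proposition}\label{prop:mesh}
Let $p\le2$, let $c$ satisfy (H1) and (H2), and let $\tilde c$ be a Borel cost with $\|\tilde c-c\|_\infty\le\eta\le\tau$. The gaps of the algorithm for $\tilde c$ satisfy $\delta_{n+1}\le(1-\tau/C)\delta_n$ whenever $\delta_n\ge\eta$, with $C$ independent of $\tilde c$.
\end{proposition}

\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Section \ref{sec:apriori}: A priori estimates via oscillatory integrals}\label{app:apriori}

\subsection*{Proof of Lemma \ref{lem:g}}

(i) On $\{g>0\}$, the derivative $(\log g)'=1/(\ep m(g))$ is nonincreasing and equals $1/\tau$ at $\bar t$. Both claims follow.

(ii) Let $t\le M$ and $z=g(t)>0$. If $z\le2$, then $\ep m(z)\le2^{p-1}$. If $z\ge2$, then
\[
M\ge t=\ep\int_1^zm(r)\frac{dr}r\ge\ep\,m(z/2)\log2\ge2^{1-p}(\log2)\,\ep m(z).
\]
So $g'\ge g/C$ on $(-\infty,M]$, which means that $g(t)e^{-t/C}$ is nondecreasing there. For $r,t\in[-M,M]$ this gives
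\[
|g(r)-g(t)|\ge g(t)\,|e^{(r-t)/C}-1|\ge g(t)|r-t|/C'.
\]
Now integrate in $r$ between $t$ and $t'$.

(iii) On $\{g>0\}$ we have $(g^k)'=kg^k/(\ep m(g))$, and $z^k/m(z)$ is nondecreasing by \eqref{eq:m}. On the remaining half-line $g^k=0$. \qed

\subsection*{Proof of Lemma \ref{lem:fourier}}

In this proof, constants depend only on $\sigma$ and $\omega$. Take an even Schwartz function $\zeta$ with $\mathbf 1_{[-1,1]}\le\hat\zeta\le\mathbf 1_{[-2,2]}$, and set $\phi=\mu*\zeta$. Since $N\ge\sigma$, Fourier inversion gives
\[
|\phi^{(N)}|\le E\int_{-2}^2|\xi|^{N-\sigma}d\xi\le CE.
\]
Hence $|\phi(t)-q(t)|\le CE|t|^N$ for a polynomial $q$ of degree less than $N$.

Fix $\chi\in C_c^\infty((-1,1))$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le1$. For an interval $I$ with centre $t_0$ and length $\ell\le1$, let $\chi_I(t)=\chi((t-t_0)/\ell)$. The Fourier transform of $\mu-\phi\,dt$ vanishes on $[-1,1]$ and is bounded by $E|\xi|^{-\omega}$ elsewhere. By Parseval's identity and $\omega<1$,
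\begin{equation}\label{eq:high}
\Big|\int\chi_I\,d\mu-\int\chi_I\phi\,dt\Big|\le E\int\ell\,|\hat\chi(\ell\xi)|\,|\xi|^{-\omega}d\xi\le CE\ell^\omega.
\end{equation}

Let $E'=E+\mu([0,1])$. Whenever $\chi_I$ is supported in $[0,1]$, \eqref{eq:high} gives $|\int\chi_Iq\,dt|\le CE'$. The supremum of the left side over all such $I$ is a norm on the finite-dimensional space of polynomials of degree less than $N$. So the coefficients of $q$ are bounded by $CE'$, and $|\phi|\le CL^NE'$ on $[-L-1,L+1]$. For $I\subset[-L,L]$, a second use of \eqref{eq:high} gives
\[
\mu(I)\le\int\chi_I\,d\mu\le CL^N\ell E'+CE\ell^\omega\le CL^N\ell^\omega E'.
\]
This proves the lemma. \qed

\section{Section \ref{sec:growth}: Quadratic growth, uniformly in the regularization}\label{app:growth}

\subsection*{Proof of Proposition \ref{prop:growth} (i)}

By \eqref{eq:gap} and Lemma \ref{lem:g}(ii),
\begin{equation}\label{eq:onplan}
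\int\Delta^2\gamma^*\,d\rho\le C\delta.
\end{equation}
For $t\in[0,1]$ and $y\in Y$, define
\[
\Lambda_t(y)=\max_{r\in\R}\Big\{r-\int\psi\big(u^*+ta+r-c(\cdot,y)\big)\,d\rho_1\Big\},\qquad w(y)=\int a\,\gamma^*(\cdot,y)\,d\rho_1.
\]
Since $\psi$ is nondecreasing, changing $c(\cdot,y)$ by at most $\eta$ changes $\Lambda_t(y)$ by at most $\eta$. In particular $\osc\Lambda_0\le2\|c\|_\infty$.

The tangent inequality for $\psi$ at $s^*$, together with $\int\gamma^*d\rho_1=1$, gives $\Lambda_t\le\Lambda_0-tw$. Thus $R:=\Lambda_0-w-\Lambda_1\ge0$. We also have
\[
\Dep(u^*,v^*)=\int u^*d\rho_1+\int\Lambda_0\,d\rho_2,\qquad\Dep(u,v)=\int u\,d\rho_1+\int\Lambda_1\,d\rho_2,
\]
and $\int w\,d\rho_2=\int a\,d\rho_1$. Hence $\int R\,d\rho_2=\delta$.

Substitute $r=r'+\kappa|y|^2$ in the definition of $\Lambda_t$. By (H2), the argument of $\psi$ is then convex in $(t,r',y)$. As $\psi$ is convex and nondecreasing, $\Lambda_t(y)-\kappa|y|^2$ is jointly concave in $(t,y)$. By the Pr\'ekopa--Leindler inequality, the integrals $Z_t=\int_Ye^{\Lambda_t-\kappa|y|^2}dy$ satisfy
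\begin{equation}\label{eq:PL}
Z_{1/2}^2\ge Z_0Z_1.
\end{equation}
Let $P$ be the probability measure on $Y$ with density $e^{\Lambda_0-\kappa|y|^2}/Z_0$, so that $\rho_2/C\le P\le C\rho_2$. Dividing \eqref{eq:PL} by $Z_0^2$ gives $\big(\int e^{-w/2}dP\big)^2\ge\int e^{-w-R}dP$. Since $|w|\le M$,
\[
\Var_{\rho_2}(w)\le C\Var_P(e^{-w/2})\le C\int e^{-w}(1-e^{-R})\,dP\le C\delta.
\]
By Jensen's inequality and \eqref{eq:onplan}, $\|w+b\|^2\le C\delta$. Therefore $\|b\|^2=\Var_{\rho_2}(b)\le C\delta$. Finally, $\|a\|^2=\int(\Delta-b)^2\gamma^*d\rho\le C\delta$. \qed

\subsection*{Proof of Proposition \ref{prop:growth} (ii)}

At a point where $g(s)<\gamma^*$, put $\alpha=g(s)/\gamma^*$ and $\beta=g(s^*+\Delta/2)/\gamma^*$. Both lie in $[0,1]$, and Lemma \ref{lem:g}(iii) gives
\[
1-\alpha\le1-\alpha^k\le2(1-\beta^k)\le2k(1-\beta).
\]
Since $g(s)$ and $\gamma^*$ both have integral one,
\[
\|g(s)-\gamma^*\|_{L^1(\rho)}=2\int(\gamma^*-g(s))_+\,d\rho\le4k\int_0^{1/2}\!\!\int|\Delta|\,g'(s^*+t\Delta)\,d\rho\,dt.
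\]
We have $g(s^*+t\Delta)\le g(s)+\gamma^*$, so Proposition \ref{prop:mixed} with $f=1$ gives $\int g'(s^*+t\Delta)\,d\rho\le C/\tau$. The claim follows from the Cauchy--Schwarz inequality and \eqref{eq:gap}. \qed

\section{Section \ref{sec:sinkhorn}: Upper bounds}\label{app:upper}

\subsection*{Proof of Theorem \ref{thm:upper}}

The gaps are nonincreasing, so we may assume that they are positive.

(i) We have $\|a\|^2+\|b\|^2\le M^2$ and $\delta_n\le M$. Apply Lemma \ref{lem:step} with $\theta=\tau\delta_n/C_1$ and $C_1$ large. It gives $\delta_n-\delta_{n+1}\ge\tau\delta_n^2/(2C_1)$, and so $1/\delta_{n+1}\ge1/\delta_n+\tau/(2C_1)$. Since $1/\delta_1\ge\tau/M$, the claim follows.

(ii) By Lemma \ref{lem:step} and Proposition \ref{prop:growth}(i), $\delta_n-\delta_{n+1}\ge\theta(1-C\theta/\tau)\delta_n$. Take $\theta=\tau/C_1$ with $C_1$ large. The last assertion follows from $\delta_1\le M$ and Proposition \ref{prop:growth}. \qed

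\subsection*{Proof of Proposition \ref{prop:mesh}}

For $p\le2$ the function $g'$ is nondecreasing, by Lemma \ref{lem:g}(iii). Given potentials $u,v$, let $s=u\oplus v-c$ and $s'=u\oplus v-\tilde c$. Then $g'(s')\le g'(s+\tau)$ and $g(s-3\tau)\le g(s'-2\tau)$. Applying Proposition \ref{prop:mixed} to $(u+\tau,v)$, we obtain \eqref{eq:mixed} for the cost $\tilde c$, with $2\tau$ in place of $4\tau$. Hence Lemma \ref{lem:step} holds for $\tilde c$.

Now repeat the proof of Proposition \ref{prop:growth}(i) for $\tilde c$. Replacing $\tilde c$ by $c$ in the definition of $\Lambda_t$, while keeping $u^*$ and $a$, changes $\Lambda_t$ by at most $\eta$. So \eqref{eq:PL} becomes $Z_{1/2}^2\ge e^{-4\eta}Z_0Z_1$, which amounts to replacing $R$ by $R+4\eta$. We get $\|a\|^2+\|b\|^2\le C(\delta_n+\eta)$. When $\delta_n\ge\eta$, we conclude as in Theorem \ref{thm:upper}(ii). \qed

\section{Section \ref{sec:sinkhorn}: Lower bounds}\label{app:lower}

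\subsection*{Proof of Theorem \ref{thm:sharp}}

The upper bound is Theorem \ref{thm:upper}(ii). For the lower bound, fix $\ep$ and $(u^*,v^*)$, and let $K=g'(s^*)$. By Proposition \ref{prop:mixed} and Lemma \ref{lem:g}(ii),
\begin{equation}\label{eq:K}
\int K\,d\rho\le C/\tau,\qquad K\ge\gamma^*/C.
\end{equation}
So $K\rho$ is a finite measure whose marginals are equivalent to $\rho_1$ and $\rho_2$. Write $\langle\cdot,\cdot\rangle_K$ and $\|\cdot\|_K$ for the scalar product and norm of $L^2(K\rho)$.

Let $E_1$ and $E_2$ be the conditional expectations under $K\rho$ given $x$ and given $y$. They are the orthogonal projections onto the subspaces $\mathcal H_1$ and $\mathcal H_2$ of functions of one variable. Let $A=E_1E_2$ on $\mathcal H_1$ and $B=E_2E_1$ on $\mathcal H_2$. With $T=E_2|_{\mathcal H_1}$ we have $A=T^*T$ and $B=TT^*$. Hence $A$ and $B$ are self-adjoint, their spectra lie in $[0,1]$, and these spectra agree away from $0$.

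\paragraph{Step 1: linearization.} Let $b$ be a potential on $Y$ and start the algorithm at $v^0=v^*+hb$. We claim that for fixed $n\ge1$, as $h\downarrow0$,
\begin{equation}\label{eq:lin}
\frac{v^n-v^*}h\to B^nb\ \text{ in }L^2(\rho_2),\qquad\frac{2\delta_n}{h^2}\to\langle b,B^{2n-1}(1-B)b\rangle_K.
\end{equation}

Suppose that the potentials $a_h$ are uniformly bounded and converge to $a$ in $\rho_1$-measure. Write $(u^*+ha_h)^\Phi=v^*+hb_h$. Then $\|b_h\|_\infty\le\|a_h\|_\infty$, because the transform is $1$-Lipschitz. Subtracting the equations that define the two transforms gives
\[
\int(a_h\oplus b_h)K_h\,d\rho_1=0,\qquad K_h=\int_0^1g'\big(s^*+th\,(a_h\oplus b_h)\big)\,dt.
\]
By Corollary \ref{cor:sparse}(i), $K_h\to K$ in $L^1(\rho)$. Therefore $\int(a\oplus b_h)K\,d\rho_1\to0$ in $L^1(\rho_2)$. This integral equals $(E_2a+b_h)\int K\,d\rho_1$, and $\int K\,d\rho_1\ge1/C$. So $b_h\to-E_2a$ in $\rho_2$-measure.

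The same holds with the variables exchanged. By induction, $(u^n-u^*)/h\to-E_1B^{n-1}b$ and $(v^n-v^*)/h\to B^nb$, boundedly and in measure. By \eqref{eq:gap} and Corollary \ref{cor:sparse}(i),
\[
\frac{2\delta_n}{h^2}\to\|(1-E_2)E_1B^{n-1}b\|_K^2=\|E_1B^{n-1}b\|_K^2-\|B^nb\|_K^2,
\]
which proves \eqref{eq:lin}.

\paragraph{Step 2: a test function with bounded energy.} Let $x_1$ be the first coordinate of $x$. We show that
\begin{equation}\label{eq:energy}
\int K|\nabla_ys^*|^2\,d\rho\le C\qquad\text{and}\qquad\|x_1-E_2x_1\|_K^2\le C.
\end{equation}
The function $v^*$ is Lipschitz, being a transform for a Lipschitz cost. For $\rho_1$-a.e.\ $x$ we have $K(x,\cdot)\in L^1(Y)$. For these $x$, the function $\gamma^*(x,\cdot)$ belongs to $W^{1,1}(\operatorname{int}Y)$ and $\nabla_y\gamma^*=K\nabla_ys^*$. To see this, apply the chain rule to the locally Lipschitz functions $\max\{g,1/j\}$ and let $j\to\infty$ by dominated convergence.

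Differentiating $\int\gamma^*d\rho_1=1$ gives $\int K\nabla_ys^*\,d\rho_1=0$ for a.e.\ $y$. The vector field $V=\int\gamma^*\nabla_yc\,d\rho_1$ belongs to $W^{1,1}$ and satisfies $|V|\le C$. Using $\nabla_yc=\nabla v^*-\nabla_ys^*$, we find
\[
\operatorname{div}V=\int\gamma^*\operatorname{tr}\nabla_{yy}^2c\,d\rho_1-\int K|\nabla_ys^*|^2\,d\rho_1.
\]
The first integral is bounded by $C$, and $|\int_Y\operatorname{div}V\,dy|\le C$ by the Gauss--Green formula. This proves the first inequality in \eqref{eq:energy}.

Injectivity, the condition $\det\nabla_{xy}^2c\ne0$ and compactness give
\[
|x-x'|\le C|\nabla_yc(x,y)-\nabla_yc(x',y)|=C|\nabla_ys^*(x,y)-\nabla_ys^*(x',y)|.
\]
So the conditional variance of $x_1$ given $y$ is at most $C$ times that of $\nabla_ys^*$. The second inequality in \eqref{eq:energy} follows from the first.

\paragraph{Step 3: the test function has large variance.} By \eqref{eq:K}, \eqref{eq:energy} and the Cauchy--Schwarz inequality,
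\[
\int|\nabla_y\gamma^*|\,d\rho\le C\tau^{-1/2}=C\bar z^{1/d}.
\]
Let $d'=d/(d-1)$, with $d'=\infty$ if $d=1$. The Sobolev embedding $W^{1,1}\subset L^{d'}$ on $Y$ gives
\[
\int\|\gamma^*(x,\cdot)\|_{L^{d'}(\rho_2)}\,d\rho_1(x)\le C\bar z^{1/d}.
\]
For each $x$ and $L\ge1$, Markov's inequality gives $\rho_2(\{\gamma^*(x,\cdot)>L\bar z\})\le(L\bar z)^{-1}$. By H\"older's inequality in $y$,
\[
\int_{\{\gamma^*>L\bar z\}}\gamma^*\,d\rho\le CL^{-1/d}.
\]
Fix $L$ so that the right side is at most $1/2$. On $\{\gamma^*\le L\bar z\}$ we have $K\ge\gamma^*/(L^{p-1}\tau)$, by \eqref{eq:m} and \eqref{eq:gprime}. Since $\rho_1$ has a bounded density and bounded support, there is $r_0>0$ with $\rho_1(\{|x_1-r|\le r_0\})\le1/4$ for every $r\in\R$. Hence
\begin{equation}\label{eq:var}
\|x_1-r\|_K^2\ge\frac{r_0^2}{4L^{p-1}\tau}\qquad\text{for all }r\in\R.
\end{equation}

\paragraph{Step 4: conclusion.} Let $a=x_1-r$, with $r$ chosen so that $\langle a,1\rangle_K=0$. By \eqref{eq:energy} and \eqref{eq:var},
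\[
\langle a,(1-A)a\rangle_K=\|a-E_2a\|_K^2\le C_2\tau\|a\|_K^2,
\]
with $C_2$ independent of $\ep$. So the spectral measure of $a$ for $A$ has at least half of its mass in $[1-2C_2\tau,1]$.

This measure has no atom at $1$. Indeed, the projection of $a$ onto $\ker(1-A)$ is $a_\infty=\lim_jA^ja$, which is bounded and orthogonal to the constants. Since $\|E_2a_\infty\|_K=\|a_\infty\|_K$, it agrees $K\rho$-a.e.\ with a bounded function $b$ of $y$, and $Bb=b$. For this $b$, \eqref{eq:lin} gives $\delta_1=o(h^2)$ and $(v^1-v^*)/h\to b$. Proposition \ref{prop:growth}(i) gives $\Var_{\rho_2}(v^1-v^*)\le C\delta_1$. So $b$ is constant, and $a_\infty=0$.

For $\ep\le1/C$ we have $2C_2\tau\le1/2$. It follows that $A$, and therefore $B$, has a spectral value $\lambda\in[1-2C_2\tau,1)$. Bounded functions are dense in $\mathcal H_2$, so there are bounded $b_j$ with $\|b_j\|_K=1$ and $\|(B-\lambda)b_j\|_K\to0$. By \eqref{eq:lin},
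\[
\sup_{v^0}\frac{\delta_{n+1}}{\delta_1}\ge\lim_{j\to\infty}\frac{\langle b_j,B^{2n+1}(1-B)b_j\rangle_K}{\langle b_j,B(1-B)b_j\rangle_K}=\lambda^{2n}\ge e^{-8C_2\tau n}.
\]
This proves the theorem. \qed

\subsection*{Proof of Proposition \ref{prop:cold}}

Let $i\in\{1,2\}$ and $x\in X$. By convexity, the ball of centre $x$ and radius $r$ has $\rho_i$-measure at least $\min\{1,r^d/C\}$. Using this and Lemma \ref{lem:g}(i), for a large constant $L$ we have
\begin{align*}
\int g(\bar t+L\tau-|x-y|^2)\,d\rho_i(y)&\ge\bar z\,\rho_i(\{y:|x-y|^2\le L\tau\})\ge1,\\
\int g(\bar t-L\tau-|x-y|^2)\,d\rho_i(y)&\le C\bar z\,e^{-L}\tau^{d/2}\le1.
\end{align*}
Thus both transforms of the zero function are within $L\tau$ of $\bar t$, and $\|v^1-v^0\|_\infty\le2L\tau$. The transforms are $1$-Lipschitz, so $\|v^n\|_\infty\le2Ln\tau$ and $u^n\le\bar t+2Ln\tau$.

Moreover $\bar t\le\tau\log\bar z$ and $-\psi\le\ep\Phi(0)=\ep\int_0^1m(z)\,dz\le\tau$. Hence $\Dep(u^n,v^n)\le C\tau(n+\log(1/\tau))$. Since $\Phi\ge0$, we have $\OTep(\rho_1,\rho_2)\ge W_2^2(\rho_1,\rho_2)$, and the claim follows. \qed

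\end{document}
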